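# Memory Is a Sampling Budget: Exact Risk of Multi-Pass Learners in Gaussian-Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state large enough to store an accurate predictor can be too small to learn it. We determine how much accuracy is lost, and how much rereading restores, for arbitrary finite-bit learners that read $n$ independent observations repeatedly in one order. In linear regression with $d$ standard Gaussian features, unit noise and a parameter in the unit ball, $k$ passes with $B$ bits have minimax risk $(1+o(1))d/N$, where $N=n\min\{1,2kB/(d\log_2 n)\}$. This holds when $d$ and $N/d$ diverge and $B$ exceeds the storage cost $\frac d2\log_2(N/d)$ by a fixed factor. We then treat linear and logistic regression with the same features, $1\ll d\ll n$, and i.i.d. bounded coefficients on the scale $n^{-1/2}$. For every bounded coordinatewise loss, the optimal risk at a given cumulative memory converges to the value of a scalar optimal stopping problem. In that problem, observing one coordinate of one example costs $\frac12\log_2 n$ bits. Both converses rest on an inequality for subgaussian sums that has a sharp leading constant and holds in every dimension, for any number of passes.

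## 1. How well can a bounded memory learn, whatever it computes?

Jenkinson Alvarez (2026) shows that reproducing the updates of ridge or logistic regression takes more state than representing the current predictor. Those results fix the computation to be reproduced. Their finite-bit version compresses a prefix once, offline, and never returns to it.

A memory designer has more freedom and one more burden. Any update rule is acceptable if it predicts well, and the input can be read again (Arora et al., 2024). But the state must be compressed after *every* observation. We therefore ask: *what is the smallest risk of any learner with a given state size and number of passes?*

For high-dimensional regression with standard Gaussian features and passes in a fixed order, the answer is an exchange rate. Carrying $\frac12\log_2n$ bits for one step is worth one observation of one coordinate. Theorem 1 turns this into the exact asymptotic minimax risk of linear regression, once the state can store the answer. Theorem 4 covers every bounded i.i.d. prior at the noise scale and every bounded coordinatewise loss. It shows that an optimal memory runs a sequential experiment on each coordinate and releases that coordinate's bits when the experiment stops.

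Logarithmic memory costs were previously known up to constant factors, for majority and for mean estimation (Section 6). The results here give whole risk curves and the learners that attain them.

## 2. Regression: the price of matching least squares

Write $\lg=\log_2$. A *recurrent learner* reads observations $1,\dots,n$ in this order, $k$ times. After each read it holds a binary string whose length is fixed in advance. The next string is any measurable function of the current string, the observation being read, the clock and random coins. The output is any function of the last string and the coins. Computation within a step is free.

The learner's *traffic* $T$ is the sum of its $kn$ string lengths. Complexity theory calls this cumulative memory (Alwen and Serbinenko, 2015). A $(k,B)$-*learner* has all lengths equal to $B$, so $T=nkB$.

In the *linear model*, $x_i\sim N(0,I_d)$ and $y_i=\theta^\top x_i+\zeta_i$, with independent standard normal noise. Let
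$$
\mathcal R(n,d,k,B)=\inf_{(k,B)\text{-learners}}\ \sup_{\|\theta\|\le1}\mathbb E\|\hat\theta-\theta\|^2 .
$$

**Theorem 1 (Exact risk with $B$ bits and $k$ passes).** *Put*
$$
N=n\min\Big\{1,\ \frac{2kB}{d\lg n}\Big\}.
$$
*Consider any sequence of parameters with $d\to\infty$, $N/d\to\infty$ and $B\ge(1+\delta)\frac d2\lg(N/d)$ for a fixed $\delta>0$. Then*
$$
\mathcal R(n,d,k,B)=(1+o(1))\,\frac dN .
$$

The best bounded learner is thus as accurate as unrestricted least squares on $N$ observations. Bits and passes enter only through their product.

The condition on $B$ says that the answer fits in memory. Comparing the volume of $2^B$ small balls with that of the unit ball gives $\mathcal R\ge\frac18 2^{-2B/d}$. The conclusion therefore fails when $B\le(1-\delta)\frac d2\lg(N/d)$.

**A predictor-sized state needs a definite number of passes.** Let $n=d^\gamma$ with $\gamma>1$. Storing a predictor with risk of order $d/n$ takes about $\frac d2\lg(n/d)$ bits. With $1+\delta$ times that memory,
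$$
\frac Nn=\min\Big\{1,\ k(1+\delta)\frac{\gamma-1}{\gamma}\Big\}.
$$
At $\gamma=1.1$ and small $\delta$, one pass uses about one eleventh of the information in the data, and eleven passes use all of it.

**The extra state holds low-order digits.** A sum of $n$ unit terms fluctuates on the scale $\sqrt n$. Its final value matters only on that scale, but adding the next term faithfully requires unit resolution. The attaining learner keeps about $2B/\lg n$ counters that cover these two scales, and rotates them among the coordinates. It measures each coefficient modulo a small interval and learns the leading digits last, so those digits do not compete with the main counters for space. Appendix B proves both bounds.

## 3. An information law without a dimension

A *record* $\Pi$ consists of the strings held after a chosen nonempty set of positions, in all passes. Let $|\Pi|$ be its total length. The record at position $n$ contains the final state.

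**Theorem 2 (Information carried by a recurrent state).** *Let the observations be independent. Let $X_i\in\mathbb R^d$ be a function of the $i$th observation, with $\mathbb E e^{\langle u,X_i\rangle}\le e^{v\|u\|^2/2}$ for all $u$. For every recurrent learner, every record and every integer $m>4$,*
$$
\mathbb E\Big\|\mathbb E\Big[\sum_iX_i\ \Big|\ \Pi\Big]\Big\|^2\le\frac{2v\,(T+m|\Pi|)}{\lg(m/4)} .
$$

For the record at position $n$ of a $(k,B)$-learner, take $m=\lfloor n/\lg n\rfloor$. The bound becomes $(2+o(1))vnkB/\lg n$, with an $o(1)$ term that depends only on $n$.

**Every lag costs information.** Suppose the state tracks a sum. Given the earlier observations, it then carries about $1/(2r)$ nats on the term read $r$ steps ago. These costs add to a harmonic sum. A general learner also discards information, in amounts we cannot control. With lag weights satisfying $\alpha_{r+1}=\alpha_r-\alpha_r^2$, the uncontrolled terms telescope exactly.

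**Rereading adds little to the bound beyond its own traffic.** After the first pass, the state depends on observations not yet reread. Conditioning on the record restores the left-to-right structure. The record is charged only $m$ times, whereas states are charged at all $n$ positions.

In the *logistic model*, $x_i\sim N(0,I_d)$ and $y_i=\pm1$ with probabilities proportional to $e^{y_i\theta^\top x_i}$. Let $\mathcal I_\Pi(\theta)$ be the Fisher information matrix of a record.

**Corollary 3 (Fisher information in regression).** *In the linear or logistic model with $d\le n$, every deterministic recurrent learner satisfies, at every $\theta$,*
$$
\operatorname{tr}\mathcal I_\Pi(\theta)\le(2+o(1))\,\frac{T+n|\Pi|/\ln n}{\lg n}+2n ,
$$
*where $o(1)$ depends only on $n$.*

Appendix A proves both statements.

## 4. Which coordinates should be remembered, and for how long?

Fisher information alone does not determine the risk of sign recovery, support recovery or estimation under a sparse prior. A memory might exploit such structure by hashing, joint coding or adaptive gating. The next theorem says exactly how much can be gained.

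Fix a compactly supported prior $\nu$ on $\mathbb R$, a countable action set and a measurable loss $\ell(h,a)\in[0,1]$. Rational actions cover squared error after rescaling. Let $\theta_j=h_j/\sqrt n$, with $h_1,\dots,h_d$ i.i.d. from $\nu$. A learner outputs $a_1,\dots,a_d$ and has risk $d^{-1}\sum_j\mathbb E\,\ell(h_j,a_j)$.

Compare this with a scalar experiment. Draw $h\sim\nu$ and watch $Y_s=hs+W_s$, where $W$ is a standard Brownian motion. A *rule* chooses a stopping time $\tau\le1$ and an action $a$ based on the path up to $\tau$. It may randomize. Define
$$
V(\beta)=\inf\{\mathbb E\,\ell(h,a):\ \mathbb E\tau\le\beta\}.
$$
The function $V$ is nonincreasing, and mixing rules shows that it is convex. It is therefore continuous on $(0,\infty)$.

**Theorem 4 (Memory is a sequential sampling budget).** *In the linear or logistic model, let $d\to\infty$, $d/n\to0$ and*
$$
\frac{T}{\frac12\,nd\lg n}\longrightarrow\beta\in(0,\infty).
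$$
*The least risk among recurrent learners with traffic at most $T$, with any number of passes, converges to $V(\beta)$. The limit is attained by one-pass learners whose string length varies with position. It is also attained by $(k,B)$-learners whenever $nkB\sim T$, $k\to\infty$ and $k=o(\min\{d,\lg n\})$.*

**Any learner defines a stopping rule.** Cut the data into many blocks and reveal the states that pass between them. For one coefficient, the likelihood of these messages is nearly that of a stopped Brownian motion. The mean stopping time is at most that coefficient's Fisher information, up to a small error. Corollary 3 bounds the sum over coefficients. In the other direction, one counter per active coordinate implements any stopping rule. Appendix C gives both arguments.

**Selective retention gives all of the available gain.** Let $h=\pm\mu$ with equal probability, count sign errors, and write $\beta=c/\mu^2\le1$. Giving every coordinate equal time yields error $\Phi(-\sqrt c)$. Wald's (1947) rule stops when $|\mu Y_s|=a$, where $a\tanh a=c$. Truncated at time one, it has error at most $(1+e^{2a})^{-1}+\beta$.

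For large $\mu$ and small error, the second rule needs about a quarter of the traffic of the first. By Theorem 4, no coding across coordinates improves on the best coordinatewise rule.

## 5. One coordinate: passes still replace bits

With many coordinates, different passes can serve different coordinates. The same exchange rate holds when there is only one sum to compute.

**Proposition 5 (A single sum).** *Fix $k$, and let $S$ be a sum of $n$ independent fair signs. Every $(k,B)$-learner that estimates $S$ with mean squared error $o(n)$ has $B\ge(1-o(1))\frac{\lg n}{2k}$. Some such learner has $B=\frac{\lg n}{2k}+O(\lg\lg n)$.*

Each pass computes one residue of $S$, and only a coarse phase survives to the next pass. Appendix D gives the proof.

## 6. Relation to earlier bounds and to memory design

**Communication bounds do not see the logarithm.** For subgaussian scores, Barnes, Han and Özgür (2020) bound the Fisher trace of a transcript by a constant times its length. Shamir (2014) and Steinhardt and Duchi (2015) obtain related bounds for learners with limited memory. Such bounds also hold when every message remains visible, so they do not price repeated compression. Zhu and Lafferty (2014) find exact constants when only the final estimate is compressed.

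**The logarithm comes from the coin problem.** Braverman, Garg and Woodruff (2020) prove that approximating the majority of random bits takes $\Omega(\log n)$ bits in one pass. We use two of their ideas: following the conditional mean of a running sum, and charging a state for its information about inputs at every lag. Braverman, Garg and Zamir (2021) locate the bias at which counting becomes necessary. Braverman et al. (2024) extend the logarithmic lower bound to several passes.

Closest to our statistical question, Wu, Wang and Deng (2026) give order-level risk bounds for streaming mean estimation and separate working memory from terminal storage. Yang, Grover and Kar (2017) study the accumulation of quantization error along networks.

To our knowledge, the exact cancellation in Theorem 2, its uniformity in the number of passes, and the risk formulas of Theorems 1 and 4 are new. Berg, Ordentlich and Shayevitz (2023) survey sample–memory curves for machines without a clock.

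**The attaining learners combine known devices.** They use stochastic rounding (Gupta et al., 2015), modular quantization with side information (Mayekar, Suresh and Tyagi, 2021), wrap-around scheduling (McNaughton, 1959), and reconstruction from residues in small space (Dietz, Macarie and Seiferas, 1994). Dropping settled coordinates is familiar from adaptive sensing (Haupt, Castro and Nowak, 2011).

**Scope.** Every pass has the same order and direction. Reshuffling, backward scans and random access are not covered. The regression results assume a known isotropic Gaussian design, so they do not price an unknown covariance. For a fixed number of passes and constant state size, Theorem 4 supplies only a lower bound. The risk formulas are asymptotic, and the relative error in Corollary 3 decays slowly, like $\lg\lg n/\lg n$.

**Conclusion.** In these models, the gap between storing a predictor and learning it holds for every update rule. A state that can store the answer acquires information at a rate proportional to its size. Rereading gives it more time at that rate, and an optimal learner spends the time as a sequential experimenter would.

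## Appendix A. The information law: complete proofs

In all lower bounds we fix the learner's coins. This is justified by Jensen's inequality in Theorem 2, and by averaging for Bayes risks. Entropy and mutual information are in nats.

### A.1 What a cut separates

Place the positions on a circle, which the learner traverses $k$ times. Divide the circle into consecutive arcs $1,\dots,q$, starting anywhere. Let $\omega_t$ be the data in arc $t$. Let $M_t$ list the $k$ strings held after its last position, and put $M_0=M_q$. Let $\Pi$ be any subfamily of these lists that contains $M_q$.

**Lemma 6.** *(a) For $s<t$, $M_t$ is a function of $M_s$ and $\omega_{s+1},\dots,\omega_t$. (b) Given any nonempty subfamily of the lists, the data in the stretches between consecutive chosen lists are independent.*

*Proof.* The entering strings and the data of a stretch allow each visit to it to be simulated. The visit containing the very first read begins from the fixed initial string. This proves (a).

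For (b), fix candidate values for the chosen lists. They are the true values exactly when every stretch, fed its candidate entering strings, emits its candidate leaving strings. Necessity is clear. Sufficiency follows by induction along the run, since each leaving string depends only on the entering string that precedes it. The event is therefore a product set, and conditioning on it preserves independence. ∎

### A.2 Proof of Theorem 2

Let $X_t$ be a function of $\omega_t$ satisfying the subgaussian bound with $v=1$. In particular $\mathbb EX_t=0$. Put $S_t=\sum_{j\le t}X_j$. We prove
$$
\ln(m/4)\;\mathbb E\|\mathbb E[S_q\mid\Pi]\|^2\le2\sum_{t=1}^qH(M_t\mid\Pi)+2mH(\Pi).\tag{A.1}
$$
Theorem 2 follows by using one position per arc, rescaling, and bounding entropies by lengths.

For $t\le0$ and $t>q$, let $\omega_t$ be constant, $X_t=0$ and $M_t=M_q$. Define
$$
\mathcal G_t=\sigma(\Pi,M_t,\omega_{>t}),\qquad Z_t=\mathbb E[S_t\mid\mathcal G_t],\qquad g_t=\mathbb E\|Z_t\|^2-\mathbb E\|Z_{t-1}\|^2 .
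$$
By Lemma 6(a), the $\mathcal G_t$ decrease. By Lemma 6(b), $Z_t$ is a function of $(\Pi,M_t)$, and hence also a function of $(\Pi,\omega_{\le t})$. The $g_t$ vanish outside $1,\dots,q$ and sum to $\mathbb E\|\mathbb E[S_q\mid\Pi]\|^2$.

*An identity.* Fix $t$, and put $D_s=\mathbb E\|Z_t-Z_s\|^2$ for $s\le t$. Since $Z_t$ is $\mathcal G_s$-measurable, $\mathbb E\langle Z_t,Z_s\rangle=\mathbb E\langle Z_t,S_s\rangle$. Hence, for $j\le t$,
$$
D_{j-1}-D_j=2\mathbb E\langle Z_t,X_j\rangle-g_j .
$$
Since $X_j$ is $\mathcal G_{j-1}$-measurable, $\mathbb E\langle Z_{j-1},X_j\rangle=\mathbb E\langle S_{j-1},X_j\rangle=0$. Therefore
$$
2\mathbb E\langle Z_t-Z_{j-1},X_j\rangle=g_j+D_{j-1}-D_j .\tag{A.2}
$$

*One lag.* Let $Y$ be a function of a random variable $F$. The Gibbs variational inequality, applied to the conditional law of $\omega_j$ given $F$, yields
$$
\mathbb E\langle Y,X_j\rangle-\tfrac12\mathbb E\|Y\|^2\le I(\omega_j;F).
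$$
Set $\alpha_0=\frac12$ and $\alpha_{r+1}=\alpha_r-\alpha_r^2$. Take $F=(\Pi,M_t,\omega_{<j})$ and $Y=\alpha_{t-j}(Z_t-Z_{j-1})$. Write $\kappa_j=I(\omega_j;\Pi\mid\omega_{<j})$. By (A.2) and the independence of the data,
$$
\alpha_{t-j}\,g_j+\alpha_{t-j+1}D_{j-1}-\alpha_{t-j}D_j\le2\kappa_j+2I(\omega_j;M_t\mid\Pi,\omega_{<j}).
$$

*All lags.* Sum over $t-m<j\le t$. The $D$ terms telescope to $\alpha_mD_{t-m}\ge0$, because $D_t=0$. The chain rule gives
$$
\sum_{t-m<j\le t}\alpha_{t-j}\,g_j\le2H(M_t\mid\Pi)+2\sum_{t-m<j\le t}\kappa_j .
$$
Now sum over $1\le t\le q+m-1$. Each of $g_1,\dots,g_q$ receives the same total weight $\sum_{r<m}\alpha_r$, so their signs do not matter. Also $\sum_j\kappa_j\le H(\Pi)$.

It remains to bound the weight. Since $1/\alpha_{r+1}\ge1/\alpha_r+1$, we have $\alpha_m\le1/(m+2)$. Using $-\ln(1-\alpha)\le\alpha+\alpha^2$ on $[0,\frac12]$ and $\sum_r\alpha_r^2\le\frac12$,
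$$
\ln\frac{m+2}{2}\le\ln\frac{\alpha_0}{\alpha_m}=-\sum_{r<m}\ln(1-\alpha_r)\le\sum_{r<m}\alpha_r+\frac12 .
$$
Thus $\sum_{r<m}\alpha_r\ge\ln(m/4)$, which proves (A.1). ∎

### A.3 Proof of Corollary 3

In both models, $y$ has conditional density $\exp(yu-A(u))$ relative to a fixed measure. Here $u=\theta^\top x$, and $A(u)$ is $u^2/2$ or $\ln\cosh u$. Thus $0\le A''\le1$.

The score is $x\psi$, where $\psi=y-A'(u)$ and $\mathbb E[\psi^2\mid x]\le1$. The variable $\psi$ is either standard normal or bounded by 2. With $S=\sum_ix_i\psi_i$, differentiation under the integral gives
$$
\operatorname{tr}\mathcal I_\Pi=\mathbb E\|\mathbb E[S\mid\Pi]\|^2 .
$$

Choose a unit vector $e$ whose span contains $\theta$. The component of $S$ along $e$ contributes at most $n$. For the other components, condition also on all pairs $(e^\top x_i,y_i)$. By Jensen's inequality this can only increase their contribution. The $\psi_i$ are now fixed, and the remaining feature components $x_i^\perp$ are independent standard Gaussians.

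Let $b=\lceil\ln^4n\rceil$. Cut the circle at $\lceil n/b\rceil$ positions with gaps at most $b$. By averaging over rotations, we may assume that their lists have total length at most $\lceil n/b\rceil T/n$. Cut also at the recorded positions, whose lists have zero entropy given $\Pi$.

By Bernstein's inequality, every arc has $\sum\psi_i^2\le v:=(1+1/\ln n)b$, except with probability $ne^{-c\ln^2n}$. By Cauchy–Schwarz and $d\le n$, the exceptional event contributes $o(1)$.

Outside that event, the arc sums $\sum\psi_ix_i^\perp$ are subgaussian with parameter $v$. Then (A.1) bounds their contribution by
$$
\frac{2v\,(\lceil n/b\rceil T/n+m|\Pi|)}{\lg(m/4)} .
$$
Take $m=\lfloor n/(b\ln n)\rfloor$. ∎

## Appendix B. The minimax risk: complete proofs

The hypotheses give $B/d\to\infty$. They also give $B/\lg n\to\infty$. If $d\ge\lg n$, this follows at once. If $d<\lg n$, then eventually $N\ge n/\lg n$, so $B\ge(1-o(1))\frac d2\lg n$. In particular,
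$$
Nd/n=\min\{d,\ 2kB/\lg n\}\to\infty .
$$

### B.1 Lower bound

Let $\Pi$ be the record at position $n$, so $|\Pi|=T/n$. Corollary 3 and the trivial bound $nd$ give $\operatorname{tr}\mathcal I_\Pi\le(1+o(1))Nd$, uniformly in $\theta$.

Draw the $\theta_j$ independently with density $\sqrt d\cos^2(\pi\sqrt d\,t/2)$ on $|t|\le d^{-1/2}$. This prior lies in the unit ball and has Fisher information $\pi^2d$ per coordinate. The van Trees inequality (Gill and Levit, 1995) gives
$$
\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{\mathbb E(\mathcal I_\Pi)_{jj}+\pi^2d}.
$$
Summing and using convexity,
$$
\mathcal R\ge\frac{d^2}{(1+o(1))Nd+\pi^2d^2}=(1-o(1))\frac dN .
$$

### B.2 Upper bound

Fix $\eta\in(0,\frac14)$ and $K\ge1$, and put $f=1-2\eta$. Constants may depend on $\delta$ and $\eta$. Only constants in bit counts also depend on $K$.

*Three stages.* Split the data into consecutive segments in proportions $\eta,f,\eta$. Split the real interval $[0,k]$ in the same proportions. A stage uses its own segment in each pass $p$ for which $(p-1,p)$ meets its subinterval. It thus gets at least its proportion of the $k$ passes. The stages use disjoint data, and each ends before the next begins.

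*A measurement.* Suppose a stage has $n'$ observations, $k'$ passes and $r$ counters, and let
$$
m\le n'\min\{1,\ k'r/d\}.\tag{B.1}
$$
Lay $k'r$ copies of the segment end to end, one for each pair of a pass and a counter. Assign the $j$th run of $m$ places to coordinate $j$. This run contains $m$ distinct observations and splits into at most two pieces, each within one copy.

The stage has a fixed vector $w$ with $\|w\|\le3$. On a piece for coordinate $j$, the counter starts at zero. Modulo an integer $Q$, it adds unbiased random roundings of $\eta^{-1}x_{ij}(y_i-w^\top x_i)$ to adjacent integers. At the end of the piece, $\eta/m$ times the counter is rounded to a storage grid and added to stored entry $j$.

After multiplication by $\eta$, the summands have mean $\theta_j-w_j$, variance at most $1+2\|\theta-w\|^2+\eta^2$, and bounded fourth moments. Before reduction modulo $Q$ and storage rounding, the centered contribution of a piece therefore has fourth moment $O(m^{-2})$.

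*Stages 1 and 3.* Take $w=0$ and $Q=n^2$, and read counters as residues nearest zero. The grid spacing is $g=\eta/\sqrt d$ in stage 1 and $g=1/\sqrt N$ in stage 3. Skip any addition that would give the stored vector norm above 3.

By volume, that ball contains at most $(C/(g\sqrt d))^d$ grid points. Stage 1 therefore stores $O(d)$ bits, and stage 3 stores $\frac d2\lg(N/d)+O(d)$ bits. Stage 2 will store $O(d)$ bits. A fraction of $B$ depending only on $\delta$ remains for counters. Hence (B.1) allows $m=\lfloor cN\rfloor$ for some $c=c(\delta,\eta)>0$.

By Markov's inequality for the squared sums, some counter is misread with probability $O(d/n^2)$. If none is, a skip can occur only when the vector of summed absolute piece errors has norm above 1, since $\|\theta\|\le1$ and $g\sqrt d\le1$. By the fourth-moment bound, this has probability $O(d^2/N^2)$.

Call either event a failure. Failures have total probability $o(d/N)$. Stage 1 returns a vector $w$ with $\mathbb E\|w-\theta\|^2\le\eta^2+o(1)$. Unless it fails, stage 3 returns $\theta+e$, where $\mathbb Ee_j^4=O(N^{-2})$.

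*Stage 2.* Use the vector $w$ from stage 1, and set
$$
m=\lfloor f^3N\rfloor,\qquad Q=\lceil K\sqrt m/\eta\rceil,\qquad\Delta=\frac{\eta Q}{m}\in\Big[\frac K{\sqrt m},\frac{2K}{\sqrt m}\Big].
$$
The measurements are now defined modulo $\Delta$. Store them on a grid of $\lceil K/\eta\rceil$ equally spaced points of $\mathbb R/\Delta\mathbb Z$. This takes $O(d)$ bits and adds error at most $2\eta/\sqrt m$ per coordinate.

Each counter needs at most $\frac12\lg n+O(1)$ bits, so $r\ge(1-o(1))2B/\lg n$. The right side of (B.1) is then at least $(1-o(1))f^2N$, and our $m$ is feasible. After adding $w_j$, the learner knows $u_j=\theta_j+\varepsilon_j$ modulo $\Delta$, where
$$
(\mathbb E\varepsilon_j^2)^{1/2}\le\frac{1+4\eta+o(1)}{\sqrt m},\qquad\mathbb E\varepsilon_j^4=O(N^{-2}).
$$

*Decoding.* Let $\hat\theta_j$ be the point of $u_j+\Delta\mathbb Z$ nearest the stage 3 estimate. If there is no failure,
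$$
|\hat\theta_j-u_j|\le2|e_j-\varepsilon_j|\,\mathbf 1\{|e_j-\varepsilon_j|\ge\Delta/2\}\le\frac{4|e_j-\varepsilon_j|^2}{\Delta}.
$$
The last expression has $L^2$ norm at most $C/(K\sqrt N)$.

Project $\hat\theta$ onto the unit ball. This does not increase the error, and it limits the contribution of failures to $o(d/N)$. Thus
$$
\limsup\frac Nd\,\mathcal R\le\Big((1+4\eta)f^{-3/2}+\frac CK\Big)^2 .
$$
Let $K\to\infty$ and then $\eta\to0$. ∎

## Appendix C. The stopping characterization: complete proofs

### C.1 Messages among many weak sources

**Lemma 7.** *Let $H$ be a compact interval with $0$ in its interior. Let $\omega_1,\dots,\omega_L$ be independent under each $P_h$, $h\in H$. Suppose their likelihood ratios $\lambda_a(h)$ relative to $P_0$ are positive and twice continuously differentiable in $h$. With $\xi_a=\lambda_a'(0)$, assume*
$$
\sum_a\mathbb E_0\xi_a^2\le1,\qquad\mathbb E_0\xi_a^4\le\frac{C_0}{L^2},\qquad\sup_{h\in H}\mathbb E_0\lambda_a''(h)^2\le\frac{C_0}{L^2}.
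$$
*Let $\Gamma$ be a finite sequence of finite-valued messages in a fixed speaking order. Each message is a function of one $\omega_a$ and the earlier messages. Let $i_\Gamma(h)$ be the Fisher information of $\Gamma$.*

*Then the scalar experiment has a randomized stopping time $\tau\le1$ such that:*

1. *$\mathbb E_h\tau\le i_\Gamma(h)+\epsilon_L$ for every $h\in H$;*
2. *for every prior on $H$ and loss in $[0,1]$, its Bayes risk exceeds that of $\Gamma$ by at most $\epsilon_L$.*

*Here $\epsilon_L$ depends only on $L,H,C_0$ and tends to zero as $L\to\infty$.*

*Proof.* Unmarked expectations are under $P_0$. All estimates are uniform in $h$ and in the message functions.

Every prefix of $\Gamma$ defines a product event. Under each $P_h$, the sources therefore stay conditionally independent, and a message changes only its speaker's conditional law. For centered functions $f_a(\omega_a)$ and $a\ne b$, it follows that
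$$
\mathbb E_h\big[\mathbb E_h(f_a\mid\Gamma)\,\mathbb E_h(f_b\mid\Gamma)\big]=\mathbb E_h[f_af_b]=0.\tag{C.1}
$$

*The likelihood.* Put $Z_a=\mathbb E[\xi_a\mid\Gamma]$, $Z=\sum_aZ_a$ and $U=\sum_aZ_a^2$. The likelihood ratio of $\Gamma$ is $\Lambda=\prod_a\Lambda_a$, where
$$
\Lambda_a(h)=\mathbb E[\lambda_a(h)\mid\Gamma]=1+hZ_a+R_a .
$$
Both $\xi_a$ and $\lambda_a(h)-1-h\xi_a$ are centered. By Taylor's formula, $R_a$ and $\Lambda_a'-Z_a$ have $L^2$ norm $O(1/L)$. By (C.1),
$$
\mathbb E\Big(\sum_aR_a\Big)^2=\sum_a\mathbb ER_a^2=O(1/L).
$$
Also $\mathbb EU\le1$ and $\sum_a\mathbb EZ_a^4=O(1/L)$. Hence $\max_a|\Lambda_a-1|=o_P(1)$, and expanding the logarithm gives
$$
\ln\Lambda(h)=hZ-\tfrac12h^2U+o_P(1),\qquad U_h:=\sum_a\Big(\frac{\Lambda_a'}{\Lambda_a}\Big)^2=U+o_P(1).\tag{C.2}
$$

*The embedding.* Revealing the messages in order turns each $Z_a$ into a martingale, with square variation $[Z_a]$. Only one of them moves at each step, so $[Z]=\sum_a[Z_a]$. Burkholder's inequality (Hall and Heyde, 1980) gives $\mathbb E[Z_a]^2\le C\,\mathbb EZ_a^4=O(L^{-2})$. The martingales $Z_a^2-[Z_a]$ move at different steps and so are orthogonal. Thus $\mathbb E(U-[Z])^2=O(1/L)$.

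We now use Skorokhod's construction. Given the past, the law of the next message is a mixture of laws under which the increment $\Delta Z$ has mean zero. Each component can be taken to have one message, with increment zero, or two messages, with increments of opposite signs. Choose a component using independent randomness. In the second case, run $W$ until its increment hits one of the two values. This generates $\Gamma$ with the correct law, together with a stopping time $\tau'$ such that $W_{\tau'}=Z$.

Each exit time has conditional mean $\mathbb E(\Delta Z)^2$ and conditional second moment at most $4\mathbb E(\Delta Z)^4$. These facts follow from the martingales $W_s^2-s$ and $W_s^4-6sW_s^2+3s^2$. Therefore
$$
\mathbb E(\tau'-[Z])^2\le10\sum\mathbb E(\Delta Z)^4\le10\sum_a\mathbb E[Z_a]^2=O(1/L).
$$
Moreover $U\le\mathbb E[\sum_a\xi_a^2\mid\Gamma]$, and $\sum_a\xi_a^2$ has mean at most 1 and variance $O(1/L)$. So $\mathbb E(\tau'-1)_+=o(1)$. For $\tau=\min\{\tau',1\}$, we obtain $\tau=U+o_P(1)$ and $\mathbb E(W_\tau-Z)^2=\mathbb E(\tau'-\tau)=o(1)$.

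*The comparison.* By Girsanov's theorem, the experiment stopped at $\tau$ has likelihood ratio $\Lambda^*(h)=\exp(hW_\tau-h^2\tau/2)$. It has mean one and second moment at most $e^{h^2}$. By (C.2), $\Lambda/\Lambda^*\to1$ in probability. Since $\Lambda$ also has mean one,
$$
\mathbb E|\Lambda-\Lambda^*|=2\,\mathbb E(\Lambda^*-\Lambda)_+=o(1).
$$
The Bayes risk of $\Gamma$ is $\mathbb E\inf_a\int\ell(h,a)\Lambda(h)\,\nu(dh)$. The same formula holds for the stopped experiment with $\Lambda^*$. This proves assertion 2.

Finally, $\Lambda_a'/\Lambda_a$ is the conditional mean under $P_h$ of the score of source $a$. By (C.1) and (C.2),
$$
i_\Gamma(h)=\mathbb E[\Lambda U_h]\ge\mathbb E[\Lambda\min\{U_h,1\}]=\mathbb E[\Lambda^*\tau]+o(1)=\mathbb E_h\tau+o(1).
$$
This proves assertion 1. ∎

### C.2 Lower bound in Theorem 4

Fix $L$, and cut the circle into $L$ arcs of at most $\lceil n/L\rceil$ positions each. By averaging over rotations, we may assume that the record at the cuts has $|\Pi|\le LT/n$.

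Let $\Gamma$ consist of these strings in time order, followed by the final string. It has the form required in Lemma 7, with the arcs as sources. Its last message changes the conditional law of only one arc. By (C.1) and Corollary 3, uniformly in $\theta$,
$$
\frac{\operatorname{tr}\mathcal I_\Gamma}{nd}\le\frac{\operatorname{tr}\mathcal I_\Pi+d\lceil n/L\rceil}{nd}\le\beta+\frac1L+o(1).\tag{C.3}
$$

Fix $j$ and all coefficients except $h=h_j$. We check the hypotheses of Lemma 7 on a fixed interval $H$ containing the support of $\nu$.

The score of an arc is $\sigma(h)=n^{-1/2}\sum_ix_{ij}\psi_i$, summed over that arc, and $|\sigma'|\le n^{-1}\sum_ix_{ij}^2$. Under $P_h$, the terms $x_{ij}\psi_i$ are independent and centered, with variance at most one and bounded eighth moments. Hence
$$
\mathbb E_h\sigma^8=O(L^{-4}),\qquad\mathbb E_h|\sigma'|^4=O(L^{-4}).
$$
Since $\xi_a=\sigma(0)$, the two conditions on $\xi_a$ hold.

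Next, $0\le A''\le1$ implies $A(u+3v)-3A(u+v)+2A(u)\le9v^2/2$. Therefore, for large $n$,
$$
\mathbb E_0\lambda_a^3\le\big(\mathbb Ee^{9h^2x_{1j}^2/(2n)}\big)^n=O(1).
$$
Since $\lambda_a''=\lambda_a(\sigma^2+\sigma')$, Cauchy–Schwarz gives
$$
\mathbb E_0\lambda_a''^2\le(\mathbb E_0\lambda_a^3)^{1/2}\big(\mathbb E_h(\sigma^2+\sigma')^4\big)^{1/2}=O(L^{-2}).
$$
None of these constants depends on $j$ or on the other coefficients.

Lemma 7 now applies, with $i_\Gamma=(\mathcal I_\Gamma)_{jj}/n$. The conditional risk at coordinate $j$ is at least
$$
V\Big(\int\frac{(\mathcal I_\Gamma)_{jj}}n\,\nu(dh_j)+\epsilon_L\Big)-\epsilon_L .
$$
Average over the other coefficients and over $j$. By convexity, monotonicity and (C.3), the risk is at least
$$
V(\beta+1/L+\epsilon_L+o(1))-\epsilon_L .
$$
Let $n\to\infty$ and then $L\to\infty$. ∎

### C.3 Upper bound in Theorem 4

*A finite rule.* Fix $\epsilon\in(0,\beta/4)$. Choose a rule with $\mathbb E\tau\le\beta-4\epsilon$ and risk at most $V(\beta-4\epsilon)+\epsilon$. Round $\tau$ up to a multiple of $1/K$, where $K\ge1/\epsilon$.

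The Brownian bridges between grid times are independent of $h$ and of the grid increments. The rule can simulate them, so it needs only the increments. At arbitrarily small cost, it uses finitely many actions.

It is then specified by finitely many measurable functions, which give the probabilities of continuing and of taking each action. Replace these by their conditional expectations given a fine finite partition of each increment's range into intervals. By martingale convergence, we obtain a rule that sees only quantized increments and satisfies
$$
\text{risk}\le V(\beta-4\epsilon)+2\epsilon,\qquad\frac1K\sum_{r=1}^Kp_r\le\beta-2\epsilon .
$$
Here $p_r$ is the probability that it reads its $r$th increment.

*Increments from data.* Form $K$ consecutive batches of $\lfloor n/K\rfloor$ observations. Let $G_{j,r}=n^{-1/2}\sum y_ix_{ij}$, summed over batch $r$.

Since $\|\theta\|^2=O(d/n)\to0$, Gaussian integration by parts gives
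$$
\mathbb E_\theta[yx_j]=\theta_j\,\mathbb EA''(\theta^\top x)=(1+o(1))\theta_j .
$$
The covariance of any two coordinates of $yx$ tends to the $2\times2$ identity, and fourth moments are bounded. By the central limit theorem, for any two coordinates the $G_{j,r}$ are asymptotically independent with laws $N(h_j/K,1/K)$. This holds uniformly in the coefficients.

To compute $G_{j,r}$, add unbiased integer roundings of $y_ix_{ij}\ln n$ modulo $\lceil\sqrt n\ln^2n\rceil$. The residue nearest zero, divided by $\sqrt n\ln n$, equals $G_{j,r}+o_P(1)$. The counter uses $(\frac12+o(1))\lg n$ bits.

Run the finite rule on every coordinate with independent coins. The quantized increments, stopping flags and actions occupy $O(d)$ bits. The partition boundaries have probability zero in the limit, so the risk converges to that of the rule. By pairwise asymptotic independence and Chebyshev's inequality, the fraction of coordinates that read an $r$th increment converges in probability to $p_r$.

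*One pass.* During batch $r$, reserve $\lceil d(p_r+\epsilon)\rceil$ counters for the active coordinates. They suffice with probability tending to one; otherwise output anything. The traffic is at most $(\beta-\epsilon+o(1))\frac12nd\lg n$.

*Constant state size.* Now let $nkB\sim T$, with $k\to\infty$ and $k=o(\min\{d,\lg n\})$. Then $d=o(B)$, and each pass has $(1-o(1))\beta d/k$ counters.

Divide the coordinates into $K$ classes of nearly equal size. Class $c$ takes its $r$th increment from batch $c+r$ modulo $K$. In round $r$, each batch must then serve $d(p_r/K+o_P(1))$ coordinates. Give that round $\lceil k(p_r+\epsilon)/(K\beta)\rceil$ passes, which suffice with probability tending to one. The total number of passes is at most $k(1-\epsilon/\beta)+K\le k$ for large $k$.

Both constructions have limiting risk at most $V(\beta-4\epsilon)+2\epsilon$. Let $\epsilon\to0$. ∎

## Appendix D. The single sum: complete proof

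Fair signs satisfy the hypothesis of Theorem 2 with $v=1$. Let $\Pi$ be the record at position $n$. Any estimate has mean squared error at least
$$
n-\mathbb E\big(\mathbb E[S\mid\Pi]\big)^2\ge n-(2+o(1))\frac{nkB}{\lg n}.
$$
This gives the lower bound.

For the upper bound, put $q=(\sqrt n\ln n)^{1/k}$. For large $n$, choose distinct primes $q_1,\dots,q_k\in[q,2q]$, and let $Q$ be their product. Bézout's identity gives integers $a_p$ with $\sum_pa_p/q_p=1/Q$.

Pass $p$ computes $S$ modulo $q_p$. At its end, the learner rounds $a_pS/q_p$ modulo 1 to a multiple of $1/\lceil\ln^2n\rceil$ and adds it to a stored phase. This uses $\frac{\lg n}{2k}+O(\lg\lg n)$ bits.

The final phase is within $k/\ln^2n$ of $S/Q$ modulo 1. Output $Q$ times its representative nearest zero. If $|S|\le Q/4$, the error is at most $kQ/\ln^2n=o(\sqrt n)$. By Hoeffding's inequality, the other case has probability at most $2e^{-\ln^2n/32}$, and the error there is at most $n+Q$. The mean squared error is therefore $o(n)$. ∎
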